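# The Cost of Learning an Intentional Model in Interactive POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent planning with an interactive POMDP learns about another agent by Bayesian update over a continuum of models. The usual guarantee for such learning requires absolute continuity, which can fail when the true model has prior probability zero. We study instead the *cost of learning*: the expected excess log loss, over $T$ steps, of the agent's forecasts of its own observations. Suppose that the other agent is of level 0, that there are two physical states, and that its policy is stationary with finitely many switching points. If its frame is known, and its probabilities and switching points are rational, then the cost is $O(\sqrt T)$ under every prior, and an example attains this rate. If only the numbers of its actions, observations and switching points are known, the cost is still sublinear. With two actions, one switching point and $k\ge6$ observations, its worst case is $T^{1-\Theta(1/k)}$. None of the three suppositions can be dropped. Even with a known frame, the cost can be linear for a level-1 agent, for a three-state agent, and for a two-state discounted agent with infinitely many switching points.

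## 1. Introduction

We investigate how quickly an agent can learn to predict another agent that it knows to be Bayesian-rational. Our setting is the interactive POMDP (I-POMDP) of Gmytrasiewicz and Doshi (2005). There, agent $i$ holds a belief over the *types* of agent $j$. A type consists of $j$'s own belief and its *frame*, which lists its capabilities, preferences and optimality criterion.

Gmytrasiewicz and Doshi leave open whether the convergence results of Kalai and Lehrer (1993) apply to their framework. They also ask how priors should be chosen to meet the required absolute continuity condition. Their main example shows the difficulty. Agent $i$ knows $j$'s frame and has a uniform prior over the probability that $j$ assigns to one of two states. Every type then has probability zero, and $j$'s actions depend discontinuously on its type.

We address the prediction part of this question. Let $K_T$ be the expected log loss that $i$ incurs in $T$ steps beyond that of an observer who is told $j$'s type. If $K_T=o(T)$, then $i$'s forecasts become accurate on average, with or without absolute continuity. The table gives the worst case over frames, games, priors and policies of $i$. In the first row the constant may depend on the frame.

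| Model of $j$ | Unknown to $i$ | Worst-case $K_T$ |
|---|---|---|
| Level 0, two states, finite lookahead, rational parameters | belief | $\Theta(\sqrt T)$ |
| Level 0, two states, two actions, one switching point, $k\ge 6$ observations | belief and frame | $T^{1-\Theta(1/k)}$ |
| Level 0, **three states**, myopic | belief | $\Theta(T)$ |
| **Level 1**, two states, myopic | belief | $\Theta(T)$ |
| Level 0, two states, **discounted** | belief | $\Theta(T)$ |

A sublinear bound holds for any fixed numbers of actions, observations and switching points. Thus an entire class of two-state agents, with all its real parameters unknown, can be learned, while a single known three-state frame cannot. The upper bounds do not require $i$ to see $j$'s actions or observations, nor $j$'s model of the world to be correct. In the examples for the first, second and last rows, $i$'s actions determine what $j$ observes.

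The paper is organized as follows. Section 2 discusses earlier work, and Section 3 describes two-state types. Section 4 defines the cost of learning, and Section 5 states our bounds. Section 6 presents the game behind the lower bounds, and Section 7 gives the models that cannot be learned. Section 8 concludes. Proofs not given in the text are in the Appendix.

## 2. Related Work

Kalai and Lehrer (1993) derive accurate prediction from absolute continuity, and Lehrer and Smorodinsky (1996) study weaker conditions that give accuracy at most times. Doshi and Gmytrasiewicz (2006) carry the absolute continuity argument over to I-POMDPs and point out computational obstacles to satisfying it. Leike, Taylor and Fallenstein (2016) satisfy the condition within a countable class of policies. Foster and Young (2001) show that rational players with uncertain payoffs may be unable to predict each other. In our negative results $j$'s payoffs are known.

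For smooth parametric families the cost of learning is logarithmic (Clarke & Barron, 1990), but an optimizing agent is not such a family. Grouping types by their policy trees (Rathnasabapathy, Doshi, & Gmytrasiewicz, 2006; Zeng & Doshi, 2012) does not give our bounds either, since there can be exponentially many trees even with two states. We count only what can be distinguished in a single interaction.

The closest mathematical work concerns the iteration of one discontinuous map. Piecewise isometries have zero entropy (Buzzi, 2001), and injective piecewise contractions of an interval have itineraries of low complexity (Catsigeras, Guiraud, & Meyroneinc, 2020). Piecewise affine contractions of the plane can have positive entropy (Kruglikov & Rypdal, 2006). These results anticipate the qualitative difference between two and three states, and our three-state example uses the mechanism of the last one. Our main contribution is quantitative. It covers maps that are selected adaptively and, in Theorem 2, are themselves unknown.

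The proofs borrow the halving idea of Littlestone (1988), a bound on geometrically decreasing integer combinations due to Goemans (see Radzik, 1992), and the use of a common offset to simulate subtraction in value iteration (Balaji, Kiefer, Novotný, Pérez, & Shirmohammadi, 2019).

## 3. Background: Level-0 Types with Two States

A level-0 type is a POMDP with finite action and observation sets, an optimality criterion and an initial belief. The actions of $i$ enter it only as noise. Agent $j$ chooses uniformly from the set $OPT$ of actions that are optimal at its current belief. As in the I-POMDP belief update, its frame does not change over time. A finite horizon therefore means the same lookahead at every step, and an agent with lookahead one is *myopic*.

Let $S=\{TL,TR\}$. We represent a belief by a nonnegative vector $(x,y)$, up to scale. After action $a$ and observation $o$, this vector is multiplied by the matrix

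$$M_{a,o}(s',s)=O_j(s',a,o)\,T_j(s,a,s').$$

We assume that $j$ never receives an observation that it considers impossible.

We measure distances in the log odds $z=\ln(x/y)$. A nonzero singular matrix sends all of $\mathbb R$ to one belief. An invertible nonnegative matrix acts by a strictly monotone map

$$z\mapsto\ln\frac{\alpha e^z+\beta}{\alpha' e^z+\beta'} .$$

Its derivative is a difference of two numbers in $[0,1]$. Hence **belief update never increases distances**, a familiar property of the projective metric.

**Definition 1 (Switching Points).** *A frame has switching points $0<c_1<\dots<c_q<1$ if $OPT$, as a function of the probability of $TL$, is constant on each of the $q+1$ open intervals into which they divide $(0,1)$. These intervals and the points $0,c_1,\dots,c_q,1$ are the* cells, *numbered from left to right.*

Redundant switching points are allowed. With finite lookahead, the value of each action is a maximum of finitely many linear functions. Then $q$ is bounded in terms of the lookahead, $|A_j|$ and $|\Omega_j|$, and a rational frame has rational switching points.

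### 3.1 Example: The Tiger Game

In the tiger game, opening either door resets the state, so the values of these two actions are affine in the belief. The value of listening is convex. Comparing it with either door requires at most two switching points, and comparing the doors requires one. So $q\le5$ for all payoffs, hearing accuracies, noise levels, lookaheads and discount factors.

## 4. The Cost of Learning

Fix an I-POMDP of $i$ with finite sets of physical states, actions and observations. Fix also any policy of $i$, and a prior over the initial state and $j$'s type $\theta$. The prior may correlate them. The function that actually generates $j$'s observations may depend on $\theta$ and on both agents' actions, and need not agree with $j$'s level-0 model.

**Definition 2 (Cost of Learning).** *Let $h_t$ be the record of $i$'s first $t$ actions and observations. The cost of learning is*

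$$K_T=\sum_{t=1}^{T}E\left[\ln\frac{Pr(o_i^t\mid h_{t-1},a_i^{t-1},\theta)}{Pr(o_i^t\mid h_{t-1},a_i^{t-1})}\right]=I(\theta;h_T). \tag{1}$$

The denominator is the forecast given by the I-POMDP belief update, and the second equality is the chain rule for mutual information. By Pinsker's inequality, the expected total variation distance between the two forecasts, averaged over $t\le T$, is at most $\sqrt{K_T/(2T)}$.

When $\theta$ is drawn from the prior, no forecaster has expected excess loss below $K_T$. Our lower bounds therefore cannot be avoided by forecasting with a different prior.

To bound $K_T$ from above, we reduce it to a count. A *driver* is a rule that chooses the next pair $(a,o)$ as a function of the cells visited so far. It need not choose optimal actions. For a set $\Theta$ of two-state level-0 types with $q$ switching points, let $N_T(\Theta)$ be the largest number of cell sequences of length $T$ that its members produce under one driver.

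**Proposition 1 (Counting).** *If the prior is supported on $\Theta$, then $K_T\le\ln N_T(\Theta)+O(\ln T)$. The constant depends only on $q$ and the numbers of actions and observations.*

For the lower bounds we use the following observation.

**Proposition 2 (Separation).** *Let $G$ be a set of types of prior probability $\pi>0$ on which $h_T$ is a function of $\theta$. If $Pr(\theta\in G,\ h_T=h)\le C2^{-M}$ for every $h$, then $K_T\ge\pi\ln(\pi2^M/C)$.*

## 5. Bounds for Two-State Models

### 5.1 A Known Frame

**Theorem 1 (Square-Root Law).** *Fix a two-state level-0 frame with rational probabilities and finitely many switching points, all rational. Let only its initial belief be unknown.*

*(a) For every I-POMDP, prior and policy of $i$, $K_T=O(\sqrt T)$.*

*(b) If all transition probabilities in the frame are positive, $K_T=O(\ln T)$.*

*(c) There is such a frame, myopic with two actions and six observations, and there are a game and a policy of $i$, for which the uniform prior gives $K_T=\Omega(\sqrt T)$.*

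Part (b) covers the noisy level-0 tiger model of Gmytrasiewicz and Doshi with any fixed finite lookahead.

The proof follows the set of beliefs that $j$ might hold. Fix a frame and a driver, and arrange in a tree the cell sequences produced by initial beliefs in $(0,1)$. To a node recording the cells at times $0,\dots,t-1$, attach the set $I$ of possible beliefs at time $t$. In log odds, the root has $I=\mathbb R$. By Section 3, each nonempty $I$ is an open interval or a single belief.

The children of a node correspond to its *pieces*, the nonempty intersections of $I$ with cells. The node *splits* if it has more than one piece. At each splitting node we designate one longest piece, and we say that a path *deviates* when it follows another.

**Definition 3 (Gap).** *A gap of order $n$ is a nonzero distance $|z-c|$, in log odds, where $c$ is a switching point and $z\in\mathbb R$ is sent to a switching point by at most $n$ invertible updates.*

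**Lemma 1 (Deviations).** *Suppose that a path meets splitting nodes at times $t<t'$ and follows the piece $J$ at time $t$. Then there is a gap $g\le|J|$ of order $t'-t$ such that every undesignated piece at time $t'$ has length at most $\min(g,|J|/2)$.*

In a rational frame, gaps of order $n$ are at least $2^{-O(n)}$. After $k$ deviations the interval has been halved $k$ times, so further splits must be of order $k$ steps apart. This allows only $O(\sqrt T)$ deviations. Their positions can be encoded by an integer partition, which gives $N_T=e^{O(\sqrt T)}$.

### 5.2 An Unknown Frame

**Theorem 2 (Unknown Types).** *Fix $A_j$, $\Omega_j$ and $q$, and put $d=4|A_j||\Omega_j|+q$.*

*(a) For every I-POMDP and policy of $i$, and every prior over the two-state level-0 types with at most $q$ switching points and arbitrary real parameters,*

$$K_T=O\big(T^{1-1/(2d+4)}\ln T\big).$$

*The constant depends only on $q$ and the numbers of actions and observations.*

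*(b) Let $|A_j|=2$, $q=1$ and $|\Omega_j|=k\ge6$. For each large $T$ there are a myopic frame, a game and a policy of $i$ for which the uniform prior over beliefs gives $K_T=\Omega(T^{1-4/(k-1)})$. The constant depends only on $k$.*

By Section 3.1, part (a) applies to a level-0 tiger player about whom nothing else is known.

With real parameters a gap can be arbitrarily small. What survives is that gaps occur at few scales. Call a sequence of positive numbers *halving* if each term is at most half the preceding one.

**Lemma 2 (Scales).** *In any of these frames, a halving sequence of gaps of order $n$ has $O(n^{2d+2})$ terms. The constant depends only on $d$.*

This gives a bound that is uniform over frames. We then divide time into blocks and group the frames that permit the same behavior within a block.

## 6. Example: A Guessing Game

This section proves Theorems 1(c) and 2(b).

### 6.1 Definition

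Agent $j$ is myopic and earns 1 for guessing the current state. After a correct guess the next state is $TL$. After a wrong guess it is chosen uniformly. Let $r=x/y$ and $\rho=\max(r,1/r)$. The agent guesses $TL$ when $r>1$ and $TR$ when $r<1$. In either case, an observation with likelihood ratio $\lambda$ gives the new odds

$$r'=\lambda(2\rho+1). \tag{2}$$

Any finite list of positive rational ratios can be made available. Give the corresponding observations probabilities $\lambda\varepsilon$ in $TL$ and $\varepsilon$ in $TR$, for a small rational $\varepsilon$, and give the remaining probability to one more observation.

Agent $i$ observes $j$'s guesses and nothing else. It has a silent action, and for each listed observation it has an action that makes $j$ receive it. In its level-0 model, $j$ assigns a small probability to each of these signalling actions. If that probability is small enough, the observation probabilities under silence can be chosen so that the average is the frame just described.

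### 6.2 A Trace of the Belief Update

For $P\ge7$, two applications of Eq. 2 give the following maps, provided that the intermediate odds exceed 1.

| Move | Likelihood ratios, in order | Resulting odds |
|---|---|---|
| Up by $P$ | $\dfrac{P}{2P-4},\ \dfrac{P-2}{2}$ | $P(\rho+1)-1$ |
| Down by $P$ | $\dfrac{1}{4P-6},\ \dfrac{2P-3}{2P}$ | $1+(\rho-1)/P$ |

The proviso always holds for an up move. It holds for a down move when $\rho\ge2P-1$.

Agent $i$ plays in rounds $m=1,2,\dots$. In round $m$ it makes up moves whose factors multiply to $\Pi=7^m$, then down moves with the same factors. It ends the round with an observation of ratio $1/7$.

Suppose the round starts at $\rho_0\ge1$. After the up moves, $\rho-1=\Pi(\rho_0+1)-2\ge2\Pi-2$. Each down move divides $\rho-1$ by its factor, so $\rho-1\ge2P-2$ before any down move by $P$, as required. After the down moves, $\rho=\rho_0+2-2/\Pi$.

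Put $\xi=(\rho_0-1)7^m/4$ and $\varepsilon_m=4\cdot7^{-m-1}$. The last observation gives

$$r=1+\varepsilon_m(2\xi-1).$$

The next guess therefore reveals whether $\xi>1/2$. For $\xi\in(0,1)$, the next round starts with

$$\xi'=\begin{cases}2\xi-1, & \xi>1/2,\\[4pt] \dfrac{1-2\xi}{1-\varepsilon_m(1-2\xi)}, & \xi<1/2.\end{cases} \tag{3}$$

### 6.3 The Cost

Both branches of Eq. 3 have slope at least 2 in absolute value. Taking preimages therefore does not increase Lebesgue measure. Also, $\xi'\ge1$ only if $\xi\le\varepsilon_m/2$. So the initial values of $\xi\in(0,1)$ that ever leave $(0,1)$ have measure at most $\sum_m\varepsilon_m/2=1/21$.

Discard these values and the countably many that reach $1/2$. Let $G$ be the set of beliefs with odds in $(1,11/7)$ that correspond to the remaining ones. It has positive probability under the uniform prior. By the slope bound, each pattern of guesses after $M$ rounds comes from a subset of $G$ of probability $O(2^{-M})$. Proposition 2 gives $K_T=\Omega(M)$ once $M$ rounds and one further guess have been played.

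For Theorem 1(c), use only $P=7$. This takes six observations, and round $m$ lasts $4m+1$ steps. Thus $M=\Omega(\sqrt T)$.

For Theorem 2(b), let $\nu=\lfloor(k-2)/4\rfloor$, and use the factors $7,7^n,7^{n^2},\dots,7^{n^{\nu-1}}$ for an integer $n\ge2$. This takes $4\nu+2\le k$ observations, and the unlisted one can be subdivided to make exactly $k$. Writing $m$ in base $n$ shows that each round $m<n^\nu$ needs at most $4\nu n+1$ steps. Choosing $n$ as a suitable multiple of $T^{1/(\nu+1)}$ gives $M=\Omega(T^{1-1/(\nu+1)})$. Finally, $\nu+1\ge(k-1)/4$. □

In the example for Theorem 1(c), almost every type in $G$ produces an infinite sequence of guesses to which $i$ assigns probability zero. Absolute continuity fails, yet by Theorem 1(a) $i$'s average forecast error tends to zero.

## 7. Three Models That Cannot Be Learned

Since $i$ has finitely many observations, $K_T$ is always $O(T)$. Removing any one of our three structural assumptions makes this bound tight.

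**Theorem 3 (Linear Cost).** *In each of the following cases there is a known frame with rational parameters for which, in some game and under some policy of $i$, $K_T=\Omega(T)$, although $i$ observes $j$'s actions exactly.*

*(a) Agent $j$ is myopic and of level 0, there are three states, and all transition probabilities are positive. The prior over $j$'s beliefs is uniform.*

*(b) Agent $j$ is myopic and of level 1, and there are two states. The prior is a suitable distribution over level-1 beliefs, and $j$ prefers each action it takes by a margin of $1/3$.*

*(c) Agent $j$ is of level 0 with an infinite horizon and any given rational discount factor $\gamma\in(0,1)$. There are two states, and the state never changes. The prior over $j$'s beliefs is uniform.*

In (a), $j$'s belief converges exponentially fast, but its direction of approach keeps revealing new digits of the initial belief. In (b), a nested belief stores a separate bit for every time step. In (c), the optimal policy itself oscillates faster and faster as the belief approaches certainty.

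## 8. Conclusions

We bounded the cost of learning an intentional model without assuming absolute continuity. Level-0 models with two states and boundedly many switching points can be learned even when their frames are unknown. For known rational frames, the worst-case rate is exactly $\sqrt T$. The guarantee does not extend to a third state, to a level of nesting, or to all discounted policies.

Our results concern forecasts along the path that is played, averaged over time and over the prior. They do not establish convergence to equilibrium. The constant in the exponent $1-\Theta(1/k)$ remains open. So does the rate for a two-state agent whose observations are generated by its own model, since our examples in Section 6 supply it with a sequence that it considers unlikely.

## Appendix A. Proofs

*Proof of Proposition 1.* Generate all transitions, observations and randomized actions by comparing independent uniform variables with cumulative probabilities. Call the collection of these variables $\omega$. It is independent of $\theta$, so

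$$I(\theta;h_T)\le I(\theta;h_T\mid\omega)\le H(h_T\mid\omega).$$

Fix $\omega$. Classify the pairs of initial state and type according to three things:

- the initial state;
- the map from cells to sets of optimal actions;
- the position of each cumulative probability that generates $j$'s observations, relative to the $T$ uniform variables used for them.

There are $O\big((T+1)^{2|A_i||A_j||\Omega_j|}\big)$ classes. Within one class, induction on time shows that the whole play is determined by the cells that $j$ has visited. The class thus defines a driver and produces at most $N_T(\Theta)$ values of $h_T$. □

*Proof of Proposition 2.* Membership in $G$ is a function of $\theta$, so

$$I(\theta;h_T)\ge\pi I(\theta;h_T\mid G)=\pi H(h_T\mid G).$$

Given $G$, no history has probability above $C2^{-M}/\pi$. □

*Proof of Lemma 1.* Since the path splits again, $J$ is an open interval and all updates between $t$ and $t'$ are invertible. Let $\varphi$ be their composition, and let $I'\subseteq\varphi(J)$ be the interval at time $t'$.

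One endpoint $c$ of $J$ is a switching point. Among the preimages of the switching points in $I'$, let $z$ be the farthest from $c$. Then $z\in J$, so $g=|z-c|$ is a gap of order $t'-t$ and $g\le|J|$.

All but one of the pieces of $I'$ lie in the image of the segment between $c$ and $z$. Since $\varphi$ does not increase distances, these have length at most $g$. The second longest piece therefore has length at most $g$. Its length is also at most $|I'|/2\le|J|/2$. □

We record two facts for later use. First, let a path deviate at times $t_1<\dots<t_m$ into pieces of lengths $\ell_1,\dots,\ell_m$. Lemma 1 gives gaps $g_k$ of order $t_{k+1}-t_k$ with

$$\ell_{k+1}\le g_k\le\ell_k,\qquad \ell_{k+1}\le\ell_k/2,\qquad\text{and hence}\qquad g_{k+2}\le g_k/2. \tag{4}$$

Second, gaps have an algebraic form. Regard the entries of the matrices $M_{a,o}$ and the switching probabilities as $d$ variables. Let $\mathcal P_n$ be the set of integer polynomials in them of degree at most $n+2$ whose coefficients have absolute sum at most $2^{n+3}$.

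If $M$ is an invertible product of at most $n$ update matrices, the preimage of the switching probability $c'$ is proportional to $(X,Y)=\operatorname{adj}(M)(c',1-c')$. Put $U=X(1-c)$ and $V=Yc$. The gap between this preimage and $c$ satisfies

$$g=\big|\ln|U|-\ln|V|\big|,\qquad \tanh\frac g2=\frac{|U-V|}{|U+V|}. \tag{5}$$

Each entry of $M$ is a sum of at most $2^{n-1}$ monomials, so $U$, $V$ and $U\pm V$ belong to $\mathcal P_n$.

*Proof of Theorem 1(a).* After clearing denominators in Eq. 5, $|U|$ and $|V|$ become distinct positive integers of size at most $2^{Cn}$, where $C\ge1$ depends on the frame. Every gap of order $n$ therefore satisfies

$$2^{-Cn}\le g\le Cn. \tag{6}$$

Consider a path of length $T$ with $m$ deviations. By Eqs. 4 and 6, $\ell_2\le CT$. Hence $\ell_k\le2^{-k/2}$ for $k\ge k_0=\lceil2\log_2(4CT)\rceil$.

Put $t_0=-1$. For $0\le k<m$, let $n_k\ge1$ be the number of splitting nodes on the path at times in $(t_k,t_{k+1}]$. If $k\ge k_0$, then at the split preceding any of these nodes the path followed a piece of length at most $2^{-k/2}$. By Lemma 1 and Eq. 6, the two splits are at least $k/(2C)$ steps apart. Therefore

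$$\sum_{k_0\le k<m}k\,n_k\le2CT. \tag{7}$$

In particular $m=O(\sqrt T)$.

The path is determined by $m$, the numbers $n_k$, and the pieces chosen at the deviations. There are at most $(2q)^m$ choices of pieces, and at most $T^{k_0}=e^{O(\ln^2T)}$ choices of the $n_k$ with $k<k_0$. By Eq. 7, the remaining $n_k$ are the multiplicities in a partition of an integer no larger than $2CT$. An integer $s$ has $e^{O(\sqrt s)}$ partitions (Hardy & Ramanujan, 1918).

So there are $e^{O(\sqrt T)}$ paths. The initial beliefs 0 and 1 add at most two sequences, and Proposition 1 applies. □

*Proof of Theorem 1(b).* Every invertible update matrix is now strictly positive. The corresponding map has bounded image and is a strict contraction. Intervals at time $t\ge1$ thus have length $O(\eta^t)$ for some $\eta<1$.

By Lemma 1 and Eq. 6, there is $\varepsilon>0$ such that successive splitting times satisfy $t'\ge(1+\varepsilon)t$ for large $t$. Each path has $O(\ln T)$ splits, so there are $(2q+1)^{O(\ln T)}$ paths. Apply Proposition 1. □

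*Proof of Lemma 2.* Fix real values of the $d$ variables. Suppose that the absolute values of $P_1,\dots,P_m\in\mathcal P_n$ form a halving sequence. Each term exceeds the sum of all later terms, so the $2^m$ subset sums of these polynomials take distinct values. They are therefore distinct polynomials. Counting possible coefficients gives

$$2^m\le\big(m2^{n+4}+1\big)^{(n+3)^d},$$

and so $m=O(n^{d+1})$.

Let $\Lambda$ be the set of numbers $\ln|P|$, over those $P\in\mathcal P_n$ with nonzero value. It meets $O(n^{d+1})$ of the intervals $[s,s+1)$, $s\in\mathbb Z$, since selecting from every second one that it meets gives a halving sequence. The difference set $\Lambda-\Lambda$ is thus covered by $O(n^{2d+2})$ intervals of length 2.

By Eq. 5, a gap $g\ge1$ lies in $\Lambda-\Lambda$. For a gap $g<1$ we have $g/3\le\tanh(g/2)\le g/2$, so $\ln g$ lies within $\ln3$ of $\Lambda-\Lambda$. In either case, each covering interval accounts for a bounded number of terms of a halving sequence. □

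*Proof of Theorem 2(a).* **One frame.** Fix a frame and a driver, and consider a path of length $L$. At most $L/n$ of the differences $t_{k+1}-t_k$ exceed $n$. The other indices $k$ have gaps of order $n$. By Eq. 4, these gaps form two halving sequences, one for each parity of $k$.

By Lemma 2, every path has at most $m=O(L/n+n^{2d+2})$ deviations. A path is determined by the times and pieces of its deviations, so there are at most $(1+2qL)^m$ paths. With $n=\lceil L^{1/(2d+3)}\rceil$, the number of cell sequences is at most a bound $B_L$ with

$$\ln B_L=O\big(L^{1-1/(2d+3)}\ln L\big). \tag{8}$$

This bound does not depend on the frame or the driver.

**Classes of frames.** A *record* is a sequence of $L$ cells separated by $L-1$ pairs $(a,o)$. It is *feasible* for a frame if some initial belief $(p,1-p)$ visits these cells under these updates.

For each product $M$ of fewer than $L$ update matrices, including the empty product, write $(x,y)=M(p,1-p)$. The signs of $x$, $y$ and $x-c_k(x+y)$, for all $M$ and $k$, determine which records $p$ produces. These are $2^{O(L)}$ functions of the form $\alpha+\beta p$, whose coefficients are polynomials of degree at most $L$ in the $d$ variables.

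The signs of all $\alpha$, $\beta$ and $\alpha\beta'-\alpha'\beta$ determine the order of the roots of these functions and their signs between the roots. They therefore determine the set of feasible records. For fixed $d$, any $s$ polynomials of degree at most $\delta$ in $d$ real variables realize $O((s\delta)^d)$ sign vectors, zeros included (Pollack & Roy, 1993). So the frames fall into $2^{O(L)}$ classes, with the same feasible records throughout each class.

**Blocks.** Fix a driver, a class and a representative frame of the class. Divide time into blocks of length $L$. Given the earlier blocks, the next one is a feasible record of the representative that obeys the continuation of the driver. There are at most $B_L$ such records, and the same bound covers a shorter final block. Hence

$$\ln N_T\le O(L)+\lceil T/L\rceil\ln B_L .$$

Take $L=\lceil T^{1-1/(2d+4)}\rceil$, and apply Eq. 8 and Proposition 1. □

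*Proof of Theorem 3(a).* Agent $j$ has one observation and two actions. Describe its belief by $u=b_1-b_2$ and $v=b_3-1/3$. The two actions have expected rewards $u$ and $-u$, and they respectively produce the beliefs

$$(u',v')=\tfrac1{20}(2u-v,\ v)\qquad\text{and}\qquad(u',v')=\tfrac1{20}(2u+v,\ v).$$

These affine maps send the simplex into its interior, so they are given by strictly positive rational transition matrices.

Let $G$ be the set of beliefs with $|u|<v$ and $\xi=u/v$ irrational. On $G$, optimal play sends $\xi$ to $2\xi-\operatorname{sign}\xi$. Each sequence of $T$ actions confines the initial $\xi$ to an interval of length $2^{1-T}$, and so confines the belief to a region of area $O(2^{-T})$. Let $i$ observe only $j$'s actions, and apply Proposition 2. □

*Proof of Theorem 3(b).* The state never changes. At each step both agents name a state, and each then sees what the other named. Agent $i$ earns 1 for naming the true state, and $j$ earns 1 for naming the same state as $i$. Agent $i$ also hears a private growl, with probability 1 in $TR$ and $1/2$ in $TL$.

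Agent $j$ is certain of $TR$. It models $i$ as myopic and of level 0, with initial odds $3\cdot2^{n-2}$ for an unknown integer $n\ge0$. In $j$'s view these odds halve at every step, so $i$ first names $TR$ at time $n$.

For a sequence $f\in\{1/3,2/3\}^{\mathbb N}$, let $\theta_f$ be the type of $j$ with $Pr(n=t\mid n\ge t)=f_t$. As long as $i$ has named only $TL$, this type names $TR$ at time $t$ exactly when $f_t=2/3$. Its two expected rewards are always $2/3$ and $1/3$.

Let $i$ be certain of $TL$, name it forever, and regard the $f_t$ as independent fair choices. Then $K_T=T\ln2$. □

*Proof of Theorem 3(c).* We construct a frame whose values compute the iterates of a tent map.

**The recursion.** For $u\in[1,2]$, put $\Delta_0=2u-3$ and $\Delta_{n+1}=2|\Delta_n|-1$. If $u$ is uniform, the signs of the $\Delta_n$ are independent fair bits.

Take an integer $B\ge100/\gamma$, and put $\kappa=\gamma B^{-10}/10$ and $\zeta=\kappa/8$. Define $X_0=(0,\zeta,\zeta\Delta_0)$ and $X_{n+1}(v)=\max_{w\in\mathcal W_v}w\cdot X_n$ for $v=1,2,3$, where

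$$\mathcal W_1=\{(\tfrac13,\tfrac13,\tfrac13)\},\quad \mathcal W_2=\{(\tfrac16,\tfrac12,\tfrac13)\},\quad \mathcal W_3=\{(\tfrac16,\tfrac16,\tfrac23),(\tfrac56,\tfrac16,0)\}.$$

By induction, $|X_n(v)|\le\zeta$ and

$$X_n(2)-X_n(1)=\zeta6^{-n},\qquad X_n(3)-X_n(1)=\zeta6^{-n}\Delta_n. \tag{9}$$

**The frame.** An action has a linear reward $R(x,y)$ and a list of observations, with probabilities $(\alpha_o,\beta_o)$ in the two states. For now we allow these to sum to less than 1. With the value function $F$ extended homogeneously, the action is worth $R(x,y)+\gamma\sum_oF(\alpha_ox,\beta_oy)$.

Put $\sigma=2u-1\in[1,3]$ and $b_m=(uB^m,B^{2m})$ for $m\in\mathbb Z$. A *shift by $s$ with weight $w$* is an observation with probabilities $(wB^s/\gamma,\,wB^{2s}/\gamma)$. At $b_m$ it contributes $wF(b_{m+s})$. The actions are as follows, and none of them depends on $u$.

- *Stopping actions* have no observations. One has reward 0. For each $v=0,1,2,3$ there is another with reward $\lambda B^{-v}x-\mu B^{-2v}y$. Here $\lambda u-\mu$ is the affine function $\sigma$ if $v=0$, and $\sigma/4+X_0(v)$ otherwise. Note that $0<\lambda\le2$ and $\mu\ge1/8$.
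- The *copying action* has a shift by $-5$ with weight 1.
- For $v\in\{1,2,3\}$ and $w\in\mathcal W_v$, an action *intended for residue $v$* has a shift by $-5-v$ with weight $1/4$. It also has shifts by $v'-5-v$ with weights $\kappa w_{v'}$, for $v'=1,2,3$.
- For $a\in\{1,3\}$, the *output action $a$*, intended for residue 4, has shifts by $-4$, $a-4$ and $5$, with weights $1/4$, $\kappa/2$ and $\kappa/2$.

Only stopping actions have rewards. In each state, the probabilities of any action sum to at most $1/5$. It follows that $0\le F(x,y)\le2x$, and that $F(1,0)=2$ and $F(0,1)=0$.

To obtain a proper POMDP, give the missing probability to two observations that reveal the state, and subtract $2\gamma(1-\sum_o\alpha_o)x$ from the reward. The same $F$ solves the new Bellman equation, and every action keeps its value.

**The values.** For $m<0$ put $W_m=F(b_m)$, which lies in $[0,1/8]$. For $n\ge0$ and $v=1,2,3$ put

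$$W_{5n}=\sigma,\qquad W_{5n+v}=\tfrac{\sigma}{4}(1+\kappa+\dots+\kappa^n)+\kappa^nX_n(v).$$

Let $W_{5n+4}$ be the bounded solution of

$$W_{5n+4}=\tfrac\sigma4+\tfrac\kappa2\max(W_{5n+1},W_{5n+3})+\tfrac\kappa2W_{5n+9}.$$

For $v=1,2,3$, the value $W_{5n+v}$ lies in $[\sigma/5,\sigma/3]$. It increases strictly with $n$, because $(1+\kappa)\zeta<\kappa/4$. Expanding $W_{5n+4}$ as a geometric series shows that it has both properties too.

We check that $W$ satisfies the Bellman equation at every $m\ge0$.

- The stopping action for $v$ yields $W_v$ at $m=v$. At $m=v+s$ with $s\ne0$, it yields $\lambda uB^s-\mu B^{2s}\le1/8<W_m$. The zero reward is also below $W_m$.
- Copying yields $W_{m-5}$. This equals $W_m$ at positive multiples of 5 and is smaller elsewhere.
- If an action is used outside its intended residue modulo 5, its shift of weight $1/4$ misses the multiples of 5. It then yields at most $\sigma/12+\kappa\sigma<\sigma/5$.
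- At $m=1,2,3$, the intended actions reach only negative positions and yield less than $1/8$. At every other $m$ not divisible by 5, the best intended action yields exactly $W_m$, by the definitions.

With the negative positions held fixed, the Bellman operator is a contraction in the norm $\sup_{m\ge0}B^{-m}|W_m|$. Both $W_m$ and $F(b_m)\le4B^m$ have finite norm, so they coincide. The comparisons above and Eq. 9 now show that the unique optimal action at $b_{5n+4}$ is output 3 if $\Delta_n>0$, and output 1 if $\Delta_n<0$.

**The interaction.** Give the shift by 5 the same name under both output actions. As in Section 6.1, let $i$ send this observation after every output action, and let it observe only $j$'s actions. Starting from $b_4$, agent $j$ passes through $b_9,b_{14},\dots$, and its actions are the signs of $\Delta_0,\Delta_1,\dots$.

Let $G$ consist of the beliefs proportional to $b_4$ with $u\in(1,2)$ irrational. It has positive probability, and on it $u$ has a bounded density. Proposition 2 gives $K_T=\Omega(T)$. □

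## References

Balaji, N., Kiefer, S., Novotný, P., Pérez, G. A., & Shirmohammadi, M. (2019). On the complexity of value iteration. In *Proceedings of ICALP*.

Buzzi, J. (2001). Piecewise isometries have zero topological entropy. *Ergodic Theory and Dynamical Systems*, 21.

Catsigeras, E., Guiraud, P., & Meyroneinc, A. (2020). Complexity of injective piecewise contracting interval maps. *Ergodic Theory and Dynamical Systems*, 40.

Clarke, B. S., & Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, 36.

Doshi, P., & Gmytrasiewicz, P. J. (2006). On the difficulty of achieving equilibrium in interactive POMDPs. In *Proceedings of AAAI*.

Foster, D. P., & Young, H. P. (2001). On the impossibility of predicting the behavior of rational agents. *Proceedings of the National Academy of Sciences*, 98.

Gmytrasiewicz, P. J., & Doshi, P. (2005). A framework for sequential planning in multi-agent settings. *Journal of Artificial Intelligence Research*, 24, 49–79. arXiv:1109.2135.

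Hardy, G. H., & Ramanujan, S. (1918). Asymptotic formulae in combinatory analysis. *Proceedings of the London Mathematical Society*, 17.

Kalai, E., & Lehrer, E. (1993). Rational learning leads to Nash equilibrium. *Econometrica*, 61.

Kruglikov, B., & Rypdal, M. (2006). A piece-wise affine contracting map with positive entropy. *Discrete and Continuous Dynamical Systems*, 16.

Lehrer, E., & Smorodinsky, R. (1996). Compatible measures and merging. *Mathematics of Operations Research*, 21.

Leike, J., Taylor, J., & Fallenstein, B. (2016). A formal solution to the grain of truth problem. In *Proceedings of UAI*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2.

Pollack, R., & Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *Mathematika*, 40.

Radzik, T. (1992). Newton's method for fractional combinatorial optimization. In *Proceedings of FOCS*.

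Rathnasabapathy, B., Doshi, P., & Gmytrasiewicz, P. J. (2006). Exact solutions of interactive POMDPs using behavioral equivalence. In *Proceedings of AAMAS*.

Zeng, Y., & Doshi, P. (2012). Exploiting model equivalences for solving interactive dynamic influence diagrams. *Journal of Artificial Intelligence Research*, 43.
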